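# A Short Convergence Proof for the Projected Newton–Lavrentiev Method for Monotone Ill-Posed Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—George and Pareth (2012) studied a finite dimensional two step Newton method for the Lavrentiev regularization of $F(x)=f$. They assume that $F$ is monotone, that its derivative satisfies a range invariance condition, and that the initial error and the noise are small. We derive the quartic convergence of the method from one algebraic identity, under a weaker smallness condition and without estimating differences of iterates. The same identity gives the error bound under a source condition, and hence bounds for a priori and adaptive parameter choice. Two of the original estimates need correction, as we show by examples. The convergence exponent is valid in an explicit range of the constants, and always after one more iteration. The error bound must in general include the distance from the solution to the trial space.

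**Index Terms**—Lavrentiev regularization, Newton's method, monotone operator, projection method, quartic convergence, balancing principle.

## I. INTRODUCTION

Let $X$ be a real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone, that is, $\langle F(x)-F(u),x-u\rangle\ge0$ on $D(F)$. We wish to recover a solution $\hat x$ of

$$F(x)=f \tag{1}$$

from data $f^\delta$ with $\|f-f^\delta\|\le\delta$. Given an initial guess $x_0$, a parameter $\alpha>0$ and an orthogonal projection $P=P_h$ onto a finite dimensional subspace $V$, the projected Lavrentiev method replaces (1) by

$$P[F(x)+\alpha(x-x_0)]=Pf^\delta,\qquad x\in V. \tag{2}$$

For the unprojected equation and its solvability, see [2], [3].

In [1], George and Pareth solved (2) by a two step Newton iteration. Their main convergence theorem [1, Theorem 3] asserts that the iterates stay in a ball about $Px_0$ and converge quartically to a solution of (2). From it they deduce error bounds under a source condition [1, Theorems 6–8]. Related iterations were later studied under center-Lipschitz conditions in [4], [5], and with a heuristic stopping rule in [6].

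The proof in [1] works with the increments of the iteration. So does the shortest earlier route known to us, the Newton–Mysovskikh argument (see [7], [8]). One bounds the first increment, derives a recursion for the others, sums them to keep the iterates in the domain, sums the tails to get a rate, and passes to the limit in the equation. The regularization error then needs a separate argument.

Here these steps are replaced by the identity (8), used for two choices of a linear operator.

- For a mean value of $F'$ its right side vanishes. This produces the solution of (2) and locates it.
- For $F'(u)$ it bounds the error of one Newton step from $u$. Taking $u$ to be an iterate proves convergence, and taking $u=\hat x$ reduces the regularization error to that of a linear problem.

Beyond calculus and linear algebra, the convergence proof uses only Brouwer's theorem: a continuous map of a closed ball of a finite dimensional space into itself has a fixed point. Remark 1 shows how to avoid even that. The smallness condition $K\gamma_\rho<2/3$ of [1] improves to $K\eta<2$, where $\eta\le\gamma_\rho$. These constants are defined in Section II.

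The individual tools are classical. Freezing coefficients before applying a fixed point theorem is familiar from Leray and Schauder [9]. The mean value operator is standard in Lavrentiev regularization [2] and occurs in the error analysis of [1]. For $u\in V$, Lemma 3 is the usual affine invariant local Newton estimate (cf. [10]). Lemma 1 reproves and extends [1, Lemma 1], and the balancing argument is due to Pereverzev and Schock [11]. Our contribution is the way these are combined, together with the two corrections.

Several formulas are corrupted in the copy of [1] available to us. We have restored the iteration, the constants and the qualification condition on $\varphi$ from the context. We read the rate in [1, Theorem 3] in its strongest sense, as $Ce^{-\gamma4^n}$ with $\gamma=-\log g(\gamma_\rho)$. With this value of $\gamma$ the estimate is false in general (Example 1). We prove it as it stands when $g(\gamma_\rho)\ge3^{-3/2}$, and with the index shifted by one in all cases. The other assertions of that theorem, including quartic convergence, are proved without restriction.

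Section II contains the convergence proof and Section III the error bounds. Section IV records the algorithm, Section V gives the two counterexamples, and Section VI concludes.

## II. THE METHOD AND ITS CONVERGENCE

Write $Q=I-P$ and $z_0=Px_0$, and let $U=B_r(z_0)$ be an open ball of $X$. We suppose that $U\subseteq D(F)$, as is implicit in [1], and that $F$ is Fréchet differentiable on $U$. As in [1], let

$$\|x_0-\hat x\|\le\rho,\qquad \|Qx_0\|\le b_0,\qquad 0<\delta\le\delta_0,\qquad \alpha\ge\alpha_0>0,$$

and $\|F'(x)Q\|\le\varepsilon_h\le\varepsilon_0$ for $x\in U$.

### A. Projection Method

For $u\in V\cap U$ put

$$\mathcal N(u)=u-\big((PF'(u)+\alpha I)|_V\big)^{-1}P[F(u)-f^\delta+\alpha(u-x_0)].$$

The method of [1] is

$$x_{0,\alpha}=z_0,\qquad y_{n,\alpha}=\mathcal N(x_{n,\alpha}),\qquad x_{n+1,\alpha}=\mathcal N(y_{n,\alpha}). \tag{3}$$

We keep the range invariance condition used there.

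**Assumption 1:** There is $k_0>0$ such that, for all $x,u\in U$ and $v\in X$, some $\Phi(x,u,v)\in X$ satisfies

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|v\|\,\|x-u\|.$$

In particular $\|F'(x)-F'(u)\|\le k_0\|F'(u)\|\,\|x-u\|$, so $F'$ is continuous. Set

$$\kappa=1+\frac{\varepsilon_0}{\alpha_0},\qquad K=\kappa k_0,\qquad \eta=\kappa(\rho+b_0)+\frac{\delta_0}{\alpha_0},\qquad \theta=\frac{K\eta}{2}.$$

Our standing hypotheses are the conditions above and

$$\theta<1,\qquad r>(1+\theta)\eta. \tag{4}$$

Corollary 1 checks that the hypotheses of [1] imply (4). Since $\|\hat x-z_0\|\le\rho+b_0\le\eta$, we have $\hat x\in U$.

Call a bounded linear operator $A$ on $X$ *admissible* if $\|AQ\|\le\varepsilon_h$ and $\langle Av,v\rangle\ge0$ for all $v$. By monotonicity every $F'(x)$, $x\in U$, is admissible, and hence so is every average of these operators.

**Lemma 1:** For admissible $A$, the operator $S_A=((PA+\alpha I)|_V)^{-1}P$ exists and

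$$\|S_A\|\le1/\alpha,\qquad \|S_AA\|\le\kappa,\qquad \|I-S_AA\|\le\kappa. \tag{5}$$

**Proof.** For $v\in V$ we have $\|PAv+\alpha v\|^2\ge\|PAv\|^2+\alpha^2\|v\|^2$. Hence $S_A$ exists, and both $\alpha S_A$ and $PAS_A=P-\alpha S_A=S_AAP$ have norm at most $1$. So does $I-S_AAP=Q+\alpha S_A$, which acts separately on $V^\perp$ and $V$. It remains to add $\|S_AAQ\|\le\varepsilon_h/\alpha\le\kappa-1$. ∎

For admissible $A$ define $T_A:U\to V$ by

$$T_A(u)=z_0+S_A[A(u-z_0)+f^\delta-F(u)]. \tag{6}$$

If $u\in V\cap U$, then $u-z_0=S_A(A+\alpha I)(u-z_0)$. Since $S_Az_0=S_Ax_0$, this gives

$$T_A(u)=u-S_A[F(u)-f^\delta+\alpha(u-x_0)]. \tag{7}$$

Thus, *whatever $A$ is*, the fixed points of $T_A$ are exactly the solutions of (2) in $U$. Also $\mathcal N(u)=T_{F'(u)}(u)$, and we use this formula to define $\mathcal N$ on all of $U$. Subtracting two instances of (6) gives the identity on which the proofs rest:

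$$\boxed{\,T_A(u)-T_A(x)=S_A[F(x)-F(u)-A(x-u)]\,}\qquad(x,u\in U). \tag{8}$$

**Lemma 2:** Equation (2) has exactly one solution $x_\alpha$ in $V\cap U$, and

$$\|x_\alpha-z_0\|\le\eta,\qquad \|x_\alpha-\hat x\|\le\eta.$$

**Proof.** For $x\in V\cap U$ take $A=M_x:=\int_0^1F'(\hat x+t(x-\hat x))\,dt$. With $u=\hat x$ the right side of (8) is zero. So $T_A(x)=T_A(\hat x)$, and (6) gives

$$T_A(x)-z_0=S_AA(\hat x-z_0)+S_A(f^\delta-f),$$

$$T_A(x)-\hat x=(I-S_AA)(z_0-\hat x)+S_A(f^\delta-f).$$

By (5) both vectors have norm at most $\eta$. The continuous map $x\mapsto T_{M_x}(x)$ therefore sends $B=\{x\in V:\|x-z_0\|\le\eta\}$ into itself, and Brouwer's theorem gives a fixed point $x_\alpha$. It solves (2) and satisfies both bounds.

Two solutions $x,x'$ satisfy $\langle F(x)-F(x'),x-x'\rangle+\alpha\|x-x'\|^2=0$, so they coincide. ∎

**Lemma 3:** For every $u\in U$,

$$\|\mathcal N(u)-x_\alpha\|\le\tfrac K2\|u-x_\alpha\|^2.$$

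**Proof.** Take $A=F'(u)$ and $d=x_\alpha-u$. Since $T_A(x_\alpha)=x_\alpha$, identity (8) gives

$$\mathcal N(u)-x_\alpha=\int_0^1S_A[F'(u+td)-A]d\,dt.$$

The integrand equals $S_AA\,\Phi(u+td,u,d)$, whose norm is at most $Kt\|d\|^2$. ∎

The convergence theorem follows at once.

**THEOREM 1:** Under Assumption 1 and (4), the iterates (3) are well defined and lie in $V\cap B_r(Px_0)$. They converge to the solution $x_\alpha\in B_r(Px_0)$ of (2), and

$$\|x_{n,\alpha}-x_\alpha\|\le\eta\,\theta^{4^n-1},\qquad n\ge0. \tag{9}$$

**Proof.** Let $z_{m+1}=\mathcal N(z_m)$. We claim that $z_m\in U$ and $\|z_m-x_\alpha\|\le\eta\theta^{2^m-1}$. For $m=0$ this is Lemma 2. If it holds for $m$, Lemma 3 gives

$$\|z_{m+1}-x_\alpha\|\le\tfrac K2\eta^2\theta^{2^{m+1}-2}=\eta\theta^{2^{m+1}-1},$$

and so $\|z_{m+1}-z_0\|\le\theta\eta+\eta<r$. Finally, $x_{n,\alpha}=z_{2n}$ and $y_{n,\alpha}=z_{2n+1}$. ∎

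We now translate this into the constants of [1], which are

$$\gamma_\rho=\eta+\tfrac K2(\rho+b_0)^2,\qquad g=g(\gamma_\rho)=\big(\tfrac32K\gamma_\rho\big)^3,\qquad \gamma=-\log g.$$

The hypothesis there is $g<1$. The radius there is at least $(1+\frac32K\gamma_\rho)\gamma_\rho$, which is the bound used in [1] for $\|x_{1,\alpha}-z_0\|$.

**Corollary 1:** Let Assumption 1 hold, and suppose that $g<1$ and $r\ge(1+\frac32K\gamma_\rho)\gamma_\rho$. Then (4) and the conclusions of Theorem 1 hold. Moreover, for all $n\ge0$:

(a) $\|x_{n,\alpha}-x_\alpha\|\le\gamma_\rho\,(g/27)^{(4^n-1)/3}=\frac2K\,e^{-(\gamma/3+\log3)4^n}$;

(b) $\|x_{n,\alpha}-x_\alpha\|\le(\gamma_\rho/g)\,e^{-\gamma4^n}$, provided $g\ge3^{-3/2}$;

(c) $\|x_{n+1,\alpha}-x_\alpha\|\le\gamma_\rho\,e^{-\gamma4^n}$.

**Proof.** We have $\eta\le\gamma_\rho$ and $\theta\le K\gamma_\rho/2=(g/27)^{1/3}<1/3$. This gives (4), and (9) gives (a). Part (b) follows because $(g/27)^{1/3}\le g$ when $g\ge3^{-3/2}$. Part (c) follows because $(4^{n+1}-1)/3\ge4^n$. ∎

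Part (b) covers the value $g=0.99$ used in the experiment of [1]. Part (a) implies every bound of the form $O(e^{-cn})$, so any weaker reading of the rate with $n$ in place of $4^n$ holds for all $g<1$.

**Remark 1:** Brouwer's theorem is only a convenience. Consider the set of $t\in[0,1/\alpha]$ for which $x-z_0+tP(F(x)-f^\delta)=0$ has a solution in $V\cap U$. It contains $0$. It is relatively open by the implicit function theorem, since $I+tPF'(x)$ is invertible on $V$. It is closed because the estimate in the proof of Lemma 2, with $1/t$ for $\alpha$, puts every solution in the compact ball $B$. Hence it contains $1/\alpha$.

## III. ERROR BOUNDS UNDER SOURCE CONDITIONS

In this section $A=F'(\hat x)$. The operator $A+\alpha I$ is bounded and coercive, hence invertible. Put

$$w_\alpha=\alpha(A+\alpha I)^{-1}(x_0-\hat x),\qquad d_h=\|Q\hat x\|,\qquad \Delta=\delta+\varepsilon_h.$$

No element of $V$ approximates $\hat x$ with error less than $d_h$.

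**THEOREM 2:** Under Assumption 1 and (4),

$$(1-\theta)\|x_\alpha-\hat x\|\le\|w_\alpha\|+d_h+\frac{\delta+\eta\,\varepsilon_h}{\alpha}.$$

**Proof.** Let $z=\mathcal N(\hat x)$. Lemmas 2 and 3 give $\|z-x_\alpha\|\le\theta\|\hat x-x_\alpha\|$, so

$$(1-\theta)\|x_\alpha-\hat x\|\le\|z-\hat x\|.$$

What remains is linear. With $y=\hat x+w_\alpha$, the definitions of $z$ and $w_\alpha$ read

$$P[A(z-\hat x)+\alpha(z-x_0)]=P(f^\delta-f),\qquad A(y-\hat x)+\alpha(y-x_0)=0.$$

Projecting the second equation and subtracting gives $z-Py=S_A(f^\delta-f+AQy)$. Thus

$$z-\hat x=Pw_\alpha-Q\hat x+S_A(f^\delta-f+AQy).$$

Finally, $x_0-\hat x=w_\alpha+Aw_\alpha/\alpha$ and $\langle Aw_\alpha,w_\alpha\rangle\ge0$, so $\|y-x_0\|=\|Aw_\alpha\|/\alpha\le\rho$. Hence $\|Qy\|\le\rho+b_0\le\eta$, and (5) finishes the proof. ∎

We need the source condition only through the following consequence.

**Assumption 2:** There are a constant $c_\varphi$ and a continuous, strictly increasing function $\varphi:[0,a]\to[0,\infty)$ with $\varphi(0)=0$ such that $\|w_\alpha\|\le c_\varphi\varphi(\alpha)$ for $0<\alpha\le a$.

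The condition in [1] is $x_0-\hat x=\varphi(A)v$ with $\|v\|\le1$ and $a\ge\|A\|$, together with the qualification condition

$$\sup_{0<\lambda\le a}\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le c_\varphi\varphi(\alpha).$$

For self-adjoint $A$, the spectral theorem defines $\varphi(A)$ and yields Assumption 2. For $\varphi(\lambda)=\lambda$ self-adjointness is unnecessary, since $\|(A+\alpha I)^{-1}A\|\le1$.

Fix $C>0$, and let $n(\alpha)$ be any index for which

$$\|x_{n(\alpha),\alpha}-x_\alpha\|\le C\Delta/\alpha. \tag{10}$$

By (9), any $n$ with $\eta\theta^{4^n-1}\le C\Delta/\alpha$ will do. In the setting of Corollary 1, the index $n_\delta=\min\{n:e^{-\gamma4^n}\le\Delta/\alpha\}$ of [1] satisfies (10) with $C=\gamma_\rho/g$ when $g\ge3^{-3/2}$. The index $n_\delta+1$ satisfies it with $C=\gamma_\rho$ for every $g<1$. Put

$$C_0=C+\frac{\max\{1,c_\varphi,\eta\}}{1-\theta}.$$

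Theorem 2 and the triangle inequality give the following.

**THEOREM 3:** Under Assumptions 1 and 2, (4) and (10), for $\alpha_0\le\alpha\le a$,

$$\|x_{n(\alpha),\alpha}-\hat x\|\le C_0\Big(\varphi(\alpha)+d_h+\frac\Delta\alpha\Big). \tag{11}$$

**Remark 2:** The bound in [1, Theorem 6] has no term $d_h$. Since the error is at least $d_h$, (11) shows that a bound of that form holds exactly when $d_h=O(\varphi(\alpha)+\Delta/\alpha)$. This can fail (Example 2).

It does hold if $A$ is self-adjoint and $x_0\in V$. In that case $Q\hat x=-Qw_\alpha-QAw_\alpha/\alpha$, with $\|QA\|=\|AQ\|$ and $\|w_\alpha\|\le\rho$, so

$$d_h\le c_\varphi\varphi(\alpha)+\rho\,\varepsilon_h/\alpha.$$

After multiplying $C_0$ by $1+\max\{c_\varphi,\rho\}$, one may then replace $d_h$ by $0$ in (11), and hence in Theorems 4 and 5.

### A. A priori choice of the parameter

Let $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$. For $\Delta\le a\varphi(a)$, define $\alpha_\delta$ by $\alpha_\delta\varphi(\alpha_\delta)=\Delta$. Then $\varphi(\alpha_\delta)=\Delta/\alpha_\delta=\psi^{-1}(\Delta)$, and substitution in (11) gives the next result.

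**THEOREM 4:** Under the hypotheses of Theorem 3, if $\alpha_0\le\alpha_\delta\le a$, then

$$\|x_{n(\alpha_\delta),\alpha_\delta}-\hat x\|\le C_0\big(2\psi^{-1}(\Delta)+d_h\big).$$

### B. An adaptive choice of the parameter

Let $\mu>1$ and $\alpha_i=\mu^i\alpha_0\le a$ for $0\le i\le N$, and write $u_i=x_{n(\alpha_i),\alpha_i}$. Following [11], call $i$ *accepted* if

$$\|u_i-u_j\|\le4C_0\Delta/\alpha_j\quad\text{for all }j\le i. \tag{12}$$

**THEOREM 5:** Let the hypotheses of Theorem 3 hold. Suppose that $l=\max\{i:\varphi(\alpha_i)\le\Delta/\alpha_i\}$ exists and that $l<N$. Then the largest accepted index $k$ satisfies

$$\|u_k-\hat x\|\le6C_0\mu\big(\psi^{-1}(\Delta)+d_h\big).$$

If (11) holds with $0$ in place of $d_h$, then so does this bound, and $l\le k$.

**Proof.** We have $\alpha_l\le\alpha_\delta<\alpha_{l+1}$. Put $E=\psi^{-1}(\Delta)+d_h$. Let $m$ be the largest index with $\Delta/\alpha_m\ge E$, or $m=0$ if there is none. Since $E\ge\Delta/\alpha_\delta$, we have $m\le l<N$. Hence $\Delta/\alpha_m=\mu\Delta/\alpha_{m+1}<\mu E$, and (11) gives

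$$\|u_j-\hat x\|\le C_0(E+\Delta/\alpha_j),\qquad j\le m.$$

If $m>0$, the right side is at most $2C_0\Delta/\alpha_j$, so every $i\le m$ is accepted. The index $0$ is always accepted. Thus $k\ge m$, and

$$\|u_k-\hat x\|\le\|u_k-u_m\|+\|u_m-\hat x\|\le4C_0\mu E+C_0(1+\mu)E\le6C_0\mu E.$$

With $0$ in place of $d_h$ the same argument applies, and then $m=l$. ∎

## IV. IMPLEMENTATION OF THE ADAPTIVE RULE

The proof of Theorem 5 shows that all indices up to $m$ are accepted, and its bound applies to any accepted index $k\ge m$. One may therefore stop at the first rejection.

### A. Algorithm

For $i=0,1,\dots,N$:

1. Find the least $n$ with $\eta\theta^{4^n-1}\le C\Delta/\alpha_i$.
2. Compute $u_i=x_{n,\alpha_i}$ from (3).
3. If (12) fails, return $u_{i-1}$.

If no index is rejected, return $u_N$.

## V. EXAMPLES

The following examples show that both departures from the statements of [1] are needed. They are not used in the proofs above.

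**EXAMPLE 1 (the exponent):** Let $X=V=\mathbb R$ and $F(x)=x^2$ on $(2,4)$. Take $f^\delta=f=9$, $\hat x=3$ and $x_0=3+\rho$, where $0<\rho\le1/100$. Assumption 1 holds with $\Phi=(x-u)v/u$ and $k_0=1/2$. Choose $\varepsilon_0=b_0=0$, $0<\alpha=\alpha_0\le1$ and $\delta_0=2\rho\alpha$. Then

$$\gamma_\rho=3\rho+\rho^2/4,\qquad g=(3\gamma_\rho/4)^3\le27\rho^3<\rho/9,$$

so the smallness hypotheses of [1] hold.

Equation (2) is $x^2-9+\alpha(x-x_0)=0$. This quadratic has roots $x_\alpha\in(3,x_0)$ and $x_-=-\alpha-x_\alpha$, and

$$x_\alpha-3=\frac{\alpha(x_0-x_\alpha)}{x_\alpha+3}\le\frac\rho6.$$

The Newton iterates stay above $x_\alpha$, and each step squares the ratio $q(x)=(x-x_\alpha)/(x-x_-)$. Since $q(x_0)\ge(5\rho/6)/7.02>\rho/9$,

$$x_{n,\alpha}-x_\alpha=q(x_0)^{4^n}(x_{n,\alpha}-x_-)\ge6(\rho/9)^{4^n}. \tag{13}$$

As $g<\rho/9$, no constant $C$ makes this at most $Cg^{4^n}=Ce^{-\gamma4^n}$ for all $n$. Taking $\rho$ small likewise excludes $Ce^{-p\gamma4^n}$ for every $p>1/3$. So the coefficient $1/3$ of $\gamma$ in Corollary 1(a) is best possible.

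The stopping index must also change. Fix $\rho$, note that $g$ does not depend on $\alpha$, and take $\alpha=g^{4^n}$, $\delta=\alpha^2$ and $\varphi(\lambda)=\lambda$. Then $n_\delta=n$, $d_h=0$ and $\varphi(\alpha)+\Delta/\alpha=2g^{4^n}$. By (13), the ratio of the error $x_{n,\alpha}-\hat x$ to this quantity is unbounded as $n\to\infty$.

**EXAMPLE 2 (the term $d_h$):** Let $X=\ell^2$, $(Fx)_j=4^{-j}x_j$, $x_0=\hat x=(1/j)_{j\ge1}$ and $f^\delta=f$. Let $P$ project onto the first $m$ coordinates. Assumption 1 holds with $k_0=1/2$, and the source condition holds with $\varphi(\lambda)=\lambda$ and $v=0$. Take

$$\rho=0,\quad b_0=m^{-1/2},\quad \varepsilon_h=\varepsilon_0=4^{-m-1},\quad \delta=\delta_0=4^{-m},\quad \alpha=\alpha_0=2^{-m}.$$

As $m\to\infty$, we have $\kappa\to1$ and $\gamma_\rho\to0$, so the smallness hypotheses hold for large $m$. Every iterate equals $P\hat x$, and its error is $d_h\ge1/(m+1)$. On the other hand, $\varphi(\alpha)+\Delta/\alpha=O(2^{-m})$. Thus $d_h$ cannot be dropped from (11) with a constant independent of the discretization.

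## VI. CONCLUSION

For monotone $F$ satisfying Assumption 1 and the smallness condition (4), identity (8) yields the solution of the projected Lavrentiev equation and the quartic convergence of the method of [1]. It also reduces the regularization error to a linear problem. Under Assumption 2 and the conditions of Theorems 4 and 5, both parameter choices give an error of order $\psi^{-1}(\delta+\varepsilon_h)+\|(I-P_h)\hat x\|$. This is the order stated in [1] whenever any element of the trial space attains that order.
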